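\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\sign}{sign}

\title{Polynomial-time correction of corrupted Chebyshev systems\\ with quadratic redundancy}
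\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study corrupted linear systems with a trusted subsystem whose homogeneous solutions, seen through the untrusted measurements, form a Chebyshev system. This holds, for example, when a disconjugate difference equation of any order is trusted and point values of its solution are not. We give a randomized polynomial-time algorithm that corrects $k$ arbitrary corruptions using $O(k^2)$ more equations than unknowns, provided that the other measurements are exact. No randomness, conditioning or algebraic structure is required of the matrix. The algorithm rests on a sparse recovery theorem: if all maximal minors of an $r\times p$ matrix $\bH$ are positive and $r\ge 5200k^2$, then every signed $k$-sparse vector $\be$ can be recovered from $\bH\be$ in an expected $\operatorname{poly}(r,\log p)$ exact arithmetic operations, with no separation assumption. In particular, a real polynomial with $k$ terms can be interpolated efficiently, given a degree bound, from its values at $O(k^2)$ arbitrary distinct positive points.
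\end{abstract}

\section{Introduction}

Many linear systems $\bA\bx=\bb$ contain equations of two kinds. Some express a law that is known to hold, while others record measurements, a few of which may be grossly wrong. For a general matrix, finding a vector that violates the fewest equations is NP-hard \cite{AK}, so an efficient method must use some property of $\bA$.

Lok and Rebrova \cite{LR} use the first kind of equation by running a quantile Kaczmarz method inside the solution space of a trusted block. Their guarantees require a spectral condition on all large row submatrices, which they verify for Gaussian-like measurements with a large effective aspect ratio. They also apply the method numerically to a differential equation with inconsistent point conditions \cite[Section~5.5]{LR}. Problems of that type are deterministic, and they can be arbitrarily ill-conditioned.

What a differential equation supplies instead is a bound on oscillation. A nonzero solution of a homogeneous disconjugate equation of order $d$ has at most $d-1$ zeros, so its solutions form a \emph{Chebyshev system}. It follows that $d+2k$ point values determine the solution even if $k$ of them are wrong. For polynomials, the Welch--Berlekamp algorithm \cite{WB} finds it. That algorithm multiplies polynomials together, and a general Chebyshev system has no corresponding operation. Convex methods do apply in general, but their guarantees need errors of one sign or further geometric assumptions.

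In this paper we show that \emph{the bound on oscillation alone is enough for efficient decoding}, once the redundancy $2k$ is increased to $O(k^2)$. The positions, signs and sizes of the errors are arbitrary, and the redundancy does not depend on $d$.

\subsection{Setup and notation}

We write $[p]=\{1,\dots,p\}$. The columns of $\bH\in\R^{r\times p}$ are $\bh_1,\dots,\bh_p$, and $\bH_X$ consists of the columns indexed by $X$, in increasing order. For the system matrix, $\bA_I$ denotes a \emph{row} submatrix.

We call $\bH$, with $p\ge r$, a \emph{Chebyshev matrix} if all of its $r\times r$ minors are nonzero and have the same sign. A sequence $\bv$ \emph{alternates on $L$ indices} if there are $j_1<\dots<j_L$ such that the numbers $(-1)^iv_{j_i}$ are all nonnegative or all nonpositive. Zeros are allowed in this definition. We use two classical facts.
\begin{itemize}
\item \emph{The Gantmacher--Krein criterion} (\cite{GK}; see \cite[Theorem~1.1]{Karp}). A matrix of full row rank $r<p$ is Chebyshev if and only if no nonzero vector in its row space alternates on $r+1$ indices.
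\item \emph{The discrete Rolle principle.} If $(v_j)$ alternates on $L\ge2$ indices, then $(v_{j+1}-v_j)$ alternates on $L-1$ indices. Indeed, each interval $[j_i,j_{i+1})$ contains a difference with the required weak sign.
\end{itemize}

Algorithms use exact real arithmetic, comparisons and random integers. The order of the columns and an upper bound $k\ge1$ on the sparsity are given.

\subsection{Methods and main results}

\subsubsection{Sparse recovery with a Chebyshev matrix}

Suppose that $\by=\bH\be$, where $\be$ has at most $k$ nonzero entries. Factoring out the span of $r-2$ columns leaves a plane, in which the directions of the other columns appear in their original cyclic order. If $\be$ had one nonzero entry, the direction of $\by$ would point to it. With several entries, cancellation can make $\by$ point anywhere. The main observation is that, \emph{when the $r-2$ columns are chosen at random in a suitable way, $\by$ usually points into an interval that meets the support of $\be$}.

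The random columns are drawn from \emph{packets} of auxiliary columns inserted between the original ones. Set
\begin{equation}\label{eq:par}
K=24k,\qquad M=18k,\qquad M_\alpha=M(\nu(\alpha)+1)^2\quad(0\le\alpha<N),
\end{equation}
where $N=2^h$ is the least power of two exceeding $K$, and $\nu(\alpha)$ is the largest $\nu\le h$ such that $2^\nu$ divides $\alpha$. Given a partition of $[p]$ into consecutive, possibly empty intervals $J_0,\dots,J_{N-2}$, we enlarge $\bH$ to a Chebyshev matrix whose columns come in the order
\begin{equation}\label{eq:order}
P_0,\ J_0,\ P_1,\ J_1,\ \dots,\ J_{N-2},\ P_{N-1},\ R,
\qquad |P_\alpha|=M_\alpha,\quad |R|=r.
\end{equation}
Section~\ref{sec:aux} explains how. We keep the name $\bH$ for the enlarged matrix, and put $s_X(a)=(-1)^{|\{x\in X:\,x>a\}|}$.

Algorithm~\ref{alg:loc} performs one random projection. Algorithm~\ref{alg:dec} uses its output to reweight the columns until a small set $Z$ contains the support.

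\begin{algorithm}[!htb]
\caption{\textsc{Locate}$(\bH,\by,Z,J_0,\dots,J_{N-2})$}\label{alg:loc}
\begin{algorithmic}[1]
\State insert the auxiliary columns in \eqref{eq:order}
\State draw independent uniform \emph{loads} $\ell_\alpha\in\{0,\dots,M_\alpha-1\}$
\State let $X$ consist of $Z$, the first $\ell_\alpha$ columns of each $P_\alpha$, and enough initial columns of $R$ to make $|X|=r-2$
\State let the \emph{probe} $\pi_\alpha$ be column number $\ell_\alpha+1$ of $P_\alpha$
\State $D_\alpha=s_X(\pi_\alpha)\det(\bH_X,\bh_{\pi_\alpha},\by)$ for $0\le\alpha<N$
\State \textbf{if} every $D_\alpha$ is zero, \textbf{return} $\emptyset$
\State \textbf{return} the union of the intervals $J_\alpha$ with $D_\alpha D_{\alpha+1}\le0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{\textsc{Decode}$(\bH,\by,k)$}\label{alg:dec}
\begin{algorithmic}[1]
\State \textbf{initialize} $w_j=1$ for $j\in[p]$
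\For{$\lfloor 8k\log_2p\rfloor+1$ rounds}
\State $Z=\{j\in[p]:w_j>\|\bw\|_1/K\}$
\State \textbf{if} $\by\in\Range(\bH_Z)$, \textbf{return} the solution supported on $Z$
\State split $[p]$ into intervals $J_0,\dots,J_{N-2}$ with $\sum_{j\in J_\alpha\setminus Z}w_j\le2\|\bw\|_1/K$
\State $U=\textsc{Locate}(\bH,\by,Z,J_0,\dots,J_{N-2})$
\State double $w_j$ for every $j\in U\setminus Z$
\EndFor
\State \textbf{return} failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bH\in\R^{r\times p}$ be a Chebyshev matrix with $r\ge5200k^2$, and let $\by=\bH\be$ with $|\supp\be|\le k$. Algorithm~\ref{alg:dec} returns $\be$ with probability at least $1/2$, and otherwise reports failure. It uses $\operatorname{poly}(r,\log p)$ arithmetic operations and reads of columns of $\bH$. On rational input, its bit complexity is polynomial in the input length.
\end{theorem}

Repeating the algorithm until it succeeds gives exact recovery in expected polynomial time. We have not optimized the constant. The theorem applies, for instance, to the matrices $(e^{t_is_j})$ and $(e^{-(t_i-s_j)^2})$ for any increasing real sequences $(t_i)$ and $(s_j)$; see \cite{Karlin}. It also frees sparse interpolation from the need for specially chosen evaluation points.

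\begin{corollary}\label{cor:interp}
Let $f$ be a real polynomial with at most $k_1$ nonzero terms and degree less than a given bound $D$. Suppose that its values at $r\ge5200(k_1+k_2)^2$ arbitrary distinct positive points are reported, and that all but at most $k_2$ of the reports are exact. Then $f$ can be recovered in an expected $\operatorname{poly}(r,\log D)$ arithmetic operations.
\end{corollary}

\subsubsection{Corrupted linear systems with a trusted block}

We use the corruption model of \cite{LR}. The system $\bA\bx=\bb$, with $\bA\in\R^{m\times n}$, has solution $\bx^*$. Its rows are divided into a trusted set $I_0$ of size $m_0<n$ and an untrusted set $I_1$. We observe a vector $\widetilde\bb$ that differs from $\bb$ in at most $k$ entries, all in $I_1$. Put $d=n-m_0$ and $p=m-m_0$. Our only assumption on the matrix is the following.
\begin{itemize}
\item[\textbf{A1.}] $\bA_{I_0}$ has full row rank, and $(\bA_{I_1}\mathbf Q)^{\mathsf T}$ is a Chebyshev matrix, where the columns of $\mathbf Q\in\R^{n\times d}$ form a basis of $\Null(\bA_{I_0})$.
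\end{itemize}

\begin{theorem}\label{thm:sys}
Assume \textup{A1}, and suppose that either
\[
\textup{(i)}\quad m-n\ge5200k^2,
\qquad\text{or}\qquad
\textup{(ii)}\quad p\ge2d\ \text{ and }\ \frac kp\le\frac1{300\sqrt d}.
\]
Then $\bx^*$ can be recovered exactly from $\bA$, $I_0$ and $\widetilde\bb$ in an expected $\operatorname{poly}(m)$ arithmetic operations, and in expected polynomial bit complexity on rational input.
\end{theorem}

Part (i) allows almost-square systems whose effective aspect ratio $p/d$ tends to one. Part (ii) should be compared with sampling $d$ equations until a clean set is found \cite{FB}. For $p\ge 2d$, that method takes polynomial time only when $k/p=O((\log p)/d)$.

\begin{corollary}\label{cor:ode}
Let $\bA_{I_0}=\Delta\mathbf W_{d-1}\cdots\Delta\mathbf W_1\Delta\mathbf W_0$, where $\Delta$ denotes forward differencing and each $\mathbf W_i\in\R^{(n-i)\times(n-i)}$ is an arbitrary positive diagonal matrix. Let $\bA_{I_1}$ record the values of $\bx$ at $p>d$ distinct grid points, in increasing order. Then \textup{A1} holds. In particular, $k$ arbitrary errors can be corrected in expected polynomial time whenever $p\ge d+5200k^2$.
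\end{corollary}

\begin{remark}[Limitations]
Uniqueness needs only $2k$ redundant equations, and we do not reach that bound or any bound linear in $k$. We also make no claim about noise or floating-point stability. Two columns of a Chebyshev matrix can be arbitrarily close, so no uniform stability estimate holds for this class.
\end{remark}

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:loc} analyzes Algorithm~\ref{alg:loc} and contains the main argument. Section~\ref{sec:dec} deduces the results above, and Section~\ref{sec:end} lists open questions.

\section{Related works}\label{sec:related}

\paragraph{Corrupted linear systems}
Quantile Kaczmarz methods \cite{HNRS,Ste,LR,SHR} avoid equations with large residuals. On sufficiently tall Gaussian-like systems they tolerate a constant fraction of corruptions, and their iterations are simple. Our method tolerates a smaller fraction and computes determinants, but needs no bound on singular values. The two types of hypothesis are incomparable.

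\paragraph{Convex methods}
Linear programming recovers \emph{nonnegative} sparse vectors from $O(k)$ moments, and this extends to Chebyshev systems \cite{DT,CG,SRR}. For signed vectors, guarantees such as \cite{CF} assume a separated support. Nakatsukasa and Townsend \cite{NT} show that best $L_1$ approximation recovers a polynomial that is corrupted on a set of sufficiently small measure. Theorem~\ref{thm:main} permits adjacent entries of opposite signs whose contributions almost cancel.

\paragraph{Algebraic methods}
Prony's method, its generalization to eigenfunctions of an operator \cite{PP}, and the algorithms of \cite{WB,BT} attain redundancy $2k$ on matrices with a multiplicative structure. Kaltofen and Yang \cite{KY} treat sparse interpolation with errors at specially chosen points. Narayanan and Weidner \cite{NW} correct $\Omega(n^{3/4}/\sqrt{\log n})$ errors in tree codes built from the Pascal matrix. These methods can correct more errors than ours on the matrices for which they are designed.

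For arbitrary positive rational points, Borodin and Tiwari \cite{BoT} proved that sparse interpolation is decidable. We know of no earlier algorithm for signed vectors and general Chebyshev matrices that runs in time polynomial in $k$ and $p$ with a number of rows depending only on $k$. Exhaustive search examines $\binom pk$ supports.

\paragraph{Sources of the tools}
Eliminating one term at a time by Rolle's theorem is the classical proof of Descartes' rule of signs \cite{Karlin}. Algorithm~\ref{alg:dec} uses Clarkson's reweighting scheme \cite{Cla}. The auxiliary columns are lexicographic extensions in the sense of oriented matroids \cite[Section~7.2]{OM}, and determinants indexed by loads resemble the Fock--Goncharov coordinates of positive flags \cite{FG}. The new ingredient is the random localization result, Theorem~\ref{thm:loc}.

\section{Analysis of the localization step}\label{sec:loc}

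\begin{theorem}\label{thm:loc}
In the setting of Theorem~\ref{thm:main}, let $Z\subseteq[p]$ have $|Z|<K$, and suppose that $E=\supp(\be)\setminus Z$ is nonempty. For any partition $J_0,\dots,J_{N-2}$, Algorithm~\ref{alg:loc} returns a union of at most two of the intervals. With probability at least $1/2$, this union meets $E$.
\end{theorem}

The proof compares the algorithm with imaginary runs in which elements of $E$ have been added to $Z$. Adding a column that lies outside an interval can only slightly reduce the probability of selecting that interval. Once all but one element of $E$ have been added, $\by$ points exactly at the remaining element. A dyadic argument lets different intervals share the losses incurred along the way.

We first check that there is room for all the columns. Since $K<N\le48k$ and $\sum_{j\ge1}j^22^{-j}=6$,
\[
\sum_\alpha M_\alpha\le MN\sum_{\nu\ge0}\frac{(\nu+1)^2}{2^{\nu+1}}=6MN\le5184k^2.
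\]
Consequently, for every choice of loads,
\begin{equation}\label{eq:room}
|Z\cup E|+\sum_\alpha\ell_\alpha\le(K-1+k)+(5184k^2-N)\le r-2.
\end{equation}

\subsection{Auxiliary columns}\label{sec:aux}

\begin{lemma}\label{lem:insert}
Let $\bH\in\R^{r\times p}$ be Chebyshev, and let $0\le c_1\le\dots\le c_L\le p-r$ be integers. For $a\in[L]$, insert
\[
\bv_a=\sum_{i=1}^r(-\varepsilon^a)^{i-1}\bh_{c_a+i}
\]
in the gap immediately before $\bh_{c_a+1}$, keeping $\bv_1,\dots,\bv_L$ in this order. For all sufficiently small $\varepsilon>0$, the enlarged matrix is Chebyshev.
\end{lemma}

\begin{proof}
Fix a maximal minor that uses a set $S$ of old columns and a set $T$ of new ones, and expand it multilinearly. The nonzero terms correspond to injective maps $\sigma:T\to[p]\setminus S$ with $c_a<\sigma(a)\le c_a+r$. The exponent of $\varepsilon$ in such a term is
\[
\sum_{a\in T}a(\sigma(a)-c_a-1).
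\]
Define a particular $\sigma$ by going through $T$ in decreasing order and giving each $a$ the first index after $c_a$ that is neither in $S$ nor already assigned. At most $r-1$ indices are unavailable, so $\sigma(a)\le c_a+r$.

This $\sigma$ is the unique minimizer of the exponent, even if the upper bounds $c_a+r$ are dropped. Suppose that $\tau\ne\sigma$ is a minimizer, and take the largest $a$ at which they differ. Then $\tau(a)>\sigma(a)$. If $\tau$ does not use $\sigma(a)$, moving $a$ there lowers the exponent. Otherwise $\sigma(a)=\tau(a')$ for some $a'<a$. Exchanging $\tau(a)$ and $\tau(a')$ is then permitted, and lowers the exponent by $(a-a')(\tau(a)-\sigma(a))>0$.

Now replace each $\bv_a$ by $\bh_{\sigma(a)}$. The columns to its right that have a smaller index are exactly those with indices strictly between $c_a$ and $\sigma(a)$. All such indices occur, because they were unavailable when $a$ was assigned. An old column has no column of smaller index to its right. The number of inversions is therefore $\sum_a(\sigma(a)-c_a-1)$, which cancels the signs of the coefficients. The leading term thus has the common sign of the old minors. There are finitely many minors, so the lemma follows.
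\end{proof}

To obtain \eqref{eq:order}, reverse the columns of $\bH$, apply the lemma with $c_1=\dots=c_r=0$ and parameter $\varepsilon_1$, and reverse again. This appends $R$ on the right. Every gap that needs a packet now has at least $r$ columns to its right, and a second application with parameter $\varepsilon_2$ inserts all the packets.

The algorithm treats $\varepsilon_1$ and $\varepsilon_2$ symbolically. Each $D_\alpha$ is a polynomial of degree at most $r^3$ in each variable, and can be computed by interpolation. Its sign is that of its leading coefficient, found by taking the lowest power of $\varepsilon_2$ and then the lowest power of $\varepsilon_1$. Hence Algorithm~\ref{alg:loc} uses $\operatorname{poly}(r)$ operations and reads $O(Nr)$ columns.

For the analysis, fix a real $\varepsilon_1$ and then a real $\varepsilon_2$, so small that the lemma applies and all these signs are correct for every choice of loads.

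\subsection{Projection to a circle}

Let $X$ be a set of $r-2$ columns of the enlarged matrix. Write
\[
\br{\bu}{\bv}=\det(\bH_X,\bu,\bv),
\]
and abbreviate $\bh_a$ to $a$ inside brackets. This is an area form on the plane $\R^r/\Range(\bH_X)$. A vector $\bu\notin\Range(\bH_X)$ spans a line $[\bu]$ in this plane. The set of all such lines is a circle, the real projective line.

Let $\kappa$ be the common sign of the maximal minors. Sorting the columns of the determinant gives
\begin{equation}\label{eq:sign}
\sign\br ab=\kappa\,s_X(a)s_X(b)\qquad(a<b,\quad a,b\notin X).
\end{equation}
As $a$ increases, the vectors $s_X(a)\bh_a$ therefore turn monotonically through an angle less than $\pi$. So the points $[\bh_a]$ are distinct and have the same cyclic order as the columns. Let $\operatorname{arc}(a,b)$ be the open arc from $[\bh_a]$ to $[\bh_b]$ in this orientation.

The quadratic form $\bu\mapsto\br a\bu\br b\bu$ has opposite signs on the two arcs with these endpoints. Thus, if a column $c\notin X$ lies outside the closed cyclic interval from $a$ to $b$, then
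\begin{equation}\label{eq:arc}
[\bu]\in\operatorname{arc}(a,b)
\quad\Longleftrightarrow\quad
\frac{\br a\bu}{\br ac}\cdot\frac{\br b\bu}{\br bc}<0.
\end{equation}
Suppose that $\by\notin\Range(\bH_X)$. By \eqref{eq:sign} and \eqref{eq:arc}, Algorithm~\ref{alg:loc} selects $J_\alpha$ exactly when $[\by]$ lies in the closure of $\operatorname{arc}(\pi_\alpha,\pi_{\alpha+1})$. It therefore selects at most two intervals. If $\by\in\Range(\bH_X)$, it selects none.

\subsection{The effect of eliminating one column}

Call the sets $J_0,\dots,J_{N-2}$ and $J_{N-1}:=R$ \emph{sectors}. In the cyclic order, $J_\alpha$ lies between $P_\alpha$ and $P_{\alpha+1}$, with indices taken modulo $N$.

Fix one column $z\in E$ for the rest of this section. A \emph{run} $I$ is a nonempty sequence of cyclically consecutive sectors that omits the sector of $z$. It is preceded by a packet $P_\alpha$ and followed by a different packet $P_\beta$, its \emph{end packets}. A column is \emph{outside} $I$ if it belongs to a sector that is not in $I$.

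Let $\alpha_i$ and $\beta_i$ denote the $i$th columns of the end packets. Let $W$ be a set of columns disjoint from $P_\alpha\cup P_\beta\cup\{z\}$, and put $t=r-1-|W|$. For $0\le i\le M_\alpha$ and $0\le t-i\le M_\beta$, let $\varphi_i^W$ be the linear functional that vanishes on the columns
\[
W\cup\{\alpha_1,\dots,\alpha_i\}\cup\{\beta_1,\dots,\beta_{t-i}\}
\]
and has $\varphi_i^W(\bh_z)=1$. It exists and is unique because any $r$ columns are independent.

Two consecutive functionals $\varphi_i^W$ and $\varphi_{i+1}^W$ both vanish on the $r-2$ columns
\[
X_i=W\cup\{\alpha_1,\dots,\alpha_i\}\cup\{\beta_1,\dots,\beta_{t-i-1}\}.
\]
With brackets taken relative to $X_i$, we have
\begin{equation}\label{eq:phi}
\varphi_{i+1}^W=\frac{\br{\alpha_{i+1}}{\cdot}}{\br{\alpha_{i+1}}z},
\qquad
\varphi_i^W=\frac{\br{\beta_{t-i}}{\cdot}}{\br{\beta_{t-i}}z}.
\end{equation}
Hence \eqref{eq:arc} becomes
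\begin{equation}\label{eq:flip}
[\bu]\in\operatorname{arc}(\alpha_{i+1},\beta_{t-i})
\quad\Longleftrightarrow\quad
\varphi_i^W(\bu)\,\varphi_{i+1}^W(\bu)<0.
\end{equation}
The next lemma says that adding an outside column to $W$ acts on this sequence of functionals as a difference operator.

\begin{lemma}\label{lem:diff}
Let $x\notin W\cup\{z\}$ be outside $I$. The numbers $u_i=\varphi_i^W(\bh_x)$ are nonzero and have a common sign. Moreover,
\[
\frac{\varphi_{i+1}^W}{u_{i+1}}-\frac{\varphi_i^W}{u_i}
=\lambda_i\,\varphi_i^{W\cup\{x\}},
\]
where the $\lambda_i$ are nonzero and have a common sign. Consequently, for any $\bu$, if $(\varphi_i^W(\bu))_{i_0\le i\le i_1+1}$ alternates on $L\ge2$ indices, then $(\varphi_i^{W\cup\{x\}}(\bu))_{i_0\le i\le i_1}$ alternates on $L-1$ indices.
\end{lemma}

\begin{proof}
Independence of any $r$ columns gives $u_i\ne0$. Since $x$ is outside $I$, applying \eqref{eq:flip} to $\bh_x$ gives $u_iu_{i+1}>0$.

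The left side of the identity vanishes on $X_i\cup\{x\}$, so it is a multiple of $\varphi_i^{W\cup\{x\}}$. Put $a=\alpha_{i+1}$ and $b=\beta_{t-i}$, and evaluate at $\bh_z$. By \eqref{eq:phi} and the three-term identity for $2\times2$ determinants,
\[
\lambda_i=\frac{\br az}{\br ax}-\frac{\br bz}{\br bx}
=\frac{\br ab\,\br zx}{\br ax\,\br bx}\ne0.
\]
The relative order of $a,b,x,z$ does not depend on $i$. By \eqref{eq:sign}, the sign of $\lambda_i$ is therefore a fixed multiple of $s_{X_i}(x)s_{X_i}(z)$. This product depends only on the number of columns of $X_i$ between $x$ and $z$. Since $x$ and $z$ are both outside $I$, the interval between them contains both end packets or neither. Passing from $X_i$ to $X_{i+1}$ exchanges a column of $P_\beta$ for one of $P_\alpha$, so that number stays the same.

The last assertion is the discrete Rolle principle applied to $\varphi_i^W(\bu)/u_i$.
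\end{proof}

For $Z\subseteq Z'\subseteq(Z\cup E)\setminus\{z\}$, let $X(\ell,Z')$ be the set that Algorithm~\ref{alg:loc} forms from the loads $\ell$ when $Z$ is replaced by $Z'$. It is well defined by \eqref{eq:room}.

To avoid ties in the analysis, let $\by'=\by+\eta\bh_z$. For all but finitely many $\eta$, the vector $\by'$ lies in no hyperplane spanned by $r-1$ columns other than $z$. Fix such an $\eta$ with $e_z+\eta\ne0$; we will later take it small. For a run $I$ with end packets $P_\alpha$ and $P_\beta$, define
\[
f(I,Z')=\mathbb P\bigl([\by']\in\operatorname{arc}(\pi_\alpha,\pi_\beta)\text{ relative to }X(\ell,Z')\bigr).
\]

\begin{lemma}\label{lem:mono}
If $x\in E\setminus(Z'\cup\{z\})$ is outside $I$, then
\[
f(I,Z')\le f(I,Z'\cup\{x\})+\frac1{M_\alpha}+\frac1{M_\beta}.
\]
\end{lemma}

\begin{proof}
Condition on all loads except $\ell_\alpha$ and $\ell_\beta$. Divide their $M_\alpha M_\beta$ equally likely values into the $M_\alpha+M_\beta-1$ diagonals $\ell_\alpha+\ell_\beta=s$.

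On one diagonal, $\ell_\alpha=i$ ranges over an interval $[i_0,i_1]$. The number of columns taken from $R$ is constant, so $W=X(\ell,Z')\setminus(P_\alpha\cup P_\beta)$ is constant. We have $t=s+1$ and $X(\ell,Z')=X_i$. By \eqref{eq:flip}, the number of points of the diagonal that count towards $f(I,Z')$ is the number of sign changes in
\[
\bigl(\varphi_i^W(\by')\bigr)_{i_0\le i\le i_1+1}.
\]
By Lemma~\ref{lem:diff}, this is at most one more than the number of sign changes in
\[
\bigl(\varphi_i^{W\cup\{x\}}(\by')\bigr)_{i_0\le i\le i_1}.
\]
Here we use that neither sequence contains a zero.

A sign change of the second sequence between $i$ and $i+1$ means that the load pair $(i,s-1-i)$ counts towards $f(I,Z'\cup\{x\})$. Indeed, adding $x$ and lowering the total load by one leaves the part taken from $R$ unchanged. These pairs are admissible because $i_0\le i<i_1$, and they are distinct for distinct $(s,i)$. Summing over the diagonals and dividing by $M_\alpha M_\beta$ proves the claim.
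\end{proof}

The same argument controls the event that $[\by]$ is undefined.

\begin{lemma}\label{lem:zero}
$\mathbb P\bigl(\by\in\Range(\bH_{X(\ell,Z)})\bigr)\le2k/M$.
\end{lemma}

\begin{proof}
Use the run consisting of the single sector $R$, so that all of $E$ is outside it. Condition and divide into diagonals as above, with $Z'=Z$. If $\by\in\Range(\bH_{X_i})$, then $\varphi_i^W(\by)=0$.

Suppose that this happens $k+1$ times on one diagonal. Then $(\varphi_i^W(\by))$ alternates on $k+1$ indices. Apply Lemma~\ref{lem:diff} to each of the at most $k-1$ columns in $E\setminus\{z\}$. The resulting sequence still alternates on two indices. However, its functionals vanish on every column in $\supp(\be)\setminus\{z\}$, so all its terms equal $e_z\ne0$. This is a contradiction.

Each diagonal thus contributes at most $k$ points, and the probability is at most $k(1/M_{N-1}+1/M_0)\le2k/M$.
\end{proof}

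\subsection{Proof of Theorem~\ref{thm:loc}}

For a run $I$, let $E(I)$ be the set of elements of $E$ in its sectors, and put
\[
g(I)=f(I,Z\cup E(I)).
\]
A \emph{dyadic block of height $\nu$} consists of the sectors $J_\alpha$ with $j2^\nu\le\alpha<(j+1)2^\nu$, for some $j$. If it omits the sector of $z$, it is a run, and both its end packets have at least $M(\nu+1)^2$ columns. Each use of Lemma~\ref{lem:mono} on such a block costs at most
\[
\delta_\nu=\frac2{M(\nu+1)^2}.
\]

\textbf{Step 1. Merging two blocks.}
Let $I$ be a dyadic block of height $\nu+1$ that omits $z$, with halves $I'$ and $I''$. Adding the elements of $E(I'')$ one at a time gives
\[
g(I')\le f(I',Z\cup E(I))+\delta_\nu|E(I'')|.
\]
The symmetric inequality holds for $I''$. The two probabilities on the right now refer to the same random projection, in which the arcs of $I'$ and $I''$ are disjoint subsets of the arc of $I$. Therefore
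\begin{equation}\label{eq:merge}
g(I')+g(I'')\le g(I)+\delta_\nu|E(I)|.
\end{equation}

\textbf{Step 2. Maximal blocks.}
The sectors other than that of $z$ are partitioned into maximal dyadic blocks $I^{(0)},\dots,I^{(h-1)}$, one of each height. Adding all the remaining elements of $E\setminus\{z\}$ gives
\begin{equation}\label{eq:top}
g(I^{(\nu)})\le f\bigl(I^{(\nu)},(Z\cup E)\setminus\{z\}\bigr)+k\delta_\nu=k\delta_\nu.
\end{equation}
The last probability is zero because in that projection $[\by']=[\bh_z]$, and $z$ is outside $I^{(\nu)}$.

\textbf{Step 3. Summing the losses.}
Blocks of one height are disjoint, so the losses in \eqref{eq:merge} total at most $k\delta_\nu$ for each $\nu$. A sector $J$ that misses $E$ has $g(J)=f(J,Z)$. Together with \eqref{eq:top}, this yields
\[
\sum_{\alpha:\,J_\alpha\cap E=\emptyset}f(J_\alpha,Z)
\le2k\sum_{\nu\ge0}\delta_\nu=\frac{2\pi^2k}{3M}<\frac{7k}M.
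\]
The point $[\by']$ never coincides with a probe. So with probability at least $1-7k/M$, it lies in the arc of a sector that meets $E$. Such a sector is one of $J_0,\dots,J_{N-2}$.

\textbf{Step 4. Removing the perturbation.}
There are finitely many load vectors and arcs. We may therefore take $\eta$ so small that, whenever $[\by]$ is defined relative to $X(\ell,Z)$, every closed sector arc containing $[\by']$ also contains $[\by]$. By Lemma~\ref{lem:zero}, the algorithm then selects an interval meeting $E$ with probability at least $1-9k/M=1/2$. \qed

\section{Analysis of the decoding algorithm}\label{sec:dec}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Correctness.}
In every round $|Z|<K$, so $|Z\cup\supp\be|\le25k\le r$ and these columns are independent. Hence $\by\in\Range(\bH_Z)$ if and only if $\supp\be\subseteq Z$. In that case the algorithm returns $\be$. Otherwise Theorem~\ref{thm:loc} applies.

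To construct the partition, scan $[p]$ from the left and close an interval as soon as its weight outside $Z$ exceeds $\|\bw\|_1/K$. That weight is then at most $2\|\bw\|_1/K$. Fewer than $K$ intervals are closed, so there are at most $K\le N-1$ in all. Add empty intervals if necessary.

\textbf{Number of rounds.}
We may assume that $S=\supp\be$ is nonempty. Consider
\[
\Phi=\log_2\|\bw\|_1-\frac1{|S|}\sum_{j\in S}\log_2w_j.
\]
This quantity is always nonnegative and initially equals $\log_2p$. An update affects at most two intervals, so it increases the first term by at most
\[
\log_2(1+4/K)\le6/K=1/(4k).
\]
Conditional on the past, it doubles a weight in $S$ with probability at least $1/2$. The subtracted term therefore increases by at least $1/(2k)$ in expectation, and $\Phi$ decreases by at least $1/(4k)$ in expectation.

Let $T$ be the number of updates made if the loop is allowed to run indefinitely. Summing the expected decreases gives $\mathbb E\min(T,t)\le4k\log_2p$ for every $t$, and hence $\mathbb ET\le4k\log_2p$. By Markov's inequality, $T\le8k\log_2p$ with probability at least $1/2$. On this event the algorithm returns $\be$ within the allotted rounds.

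\textbf{Cost.}
After $t$ updates, the weights are integers at most $2^t$ and are constant on each of $O(1+Kt)$ intervals. If they are stored in this form, $Z$ and the partition can be found by binary search in $\operatorname{poly}(k,\log p)$ operations. The rest of a round takes $\operatorname{poly}(r)$ operations by Section~\ref{sec:aux}. Every determinant and linear system has polynomial size. On rational input its entries have polynomial bit length, so exact elimination has polynomial bit complexity. These cost bounds hold for any input $\by$. \qed

\subsection{Proof of Theorem~\ref{thm:sys}}

Choose $\bx^0$ with $\bA_{I_0}\bx^0=\widetilde\bb_{I_0}$, and write $\bx^*=\bx^0+\mathbf Q\mathbf c$. With $\mathbf G=\bA_{I_1}\mathbf Q$, we have
\[
\widetilde\bb_{I_1}-\bA_{I_1}\bx^0=\mathbf G\mathbf c+\be,
\qquad|\supp\be|\le k.
\]

(i) Let $\bH_0$ be a full-rank $(p-d)\times p$ matrix with $\bH_0\mathbf G=\mathbf0$. By the complementary minor identity, there is a constant $\gamma\ne0$ such that
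\[
\det(\bH_0)_{[p]\setminus S}=\gamma\,(-1)^{\sum_{j\in S}j}\det(\mathbf G^{\mathsf T})_S
\qquad(|S|=d).
\]
Put $\mathbf D=\operatorname{diag}((-1)^j)$. Then $\bH=\bH_0\mathbf D$ is a Chebyshev matrix with $p-d=m-n$ rows, and
\[
\bH_0(\widetilde\bb_{I_1}-\bA_{I_1}\bx^0)=\bH(\mathbf D\be).
\]
Theorem~\ref{thm:main} recovers $\mathbf D\be$, after which a linear solve gives $\mathbf c$.

(ii) Choose $2d$ of the untrusted equations uniformly at random, keeping their order. Assumption A1 is inherited by this subsystem. By Markov's inequality, with probability at least $1/2$ it contains at most
\[
k'=\lfloor4dk/p\rfloor\le\sqrt d/75
\]
corruptions. Since $5200k'^2\le d$, we can apply part (i) with a single run of Algorithm~\ref{alg:dec}. If $k'=0$, we solve the subsystem directly. A trial finds $\bx^*$ with probability at least $1/4$.

Accept a candidate in the trusted solution space only if it violates at most $k$ of the $p$ untrusted equations, and repeat otherwise. An accepted candidate agrees with $\bx^*$ on at least $p-2k\ge d$ of these equations, so it equals $\bx^*$ by A1. \qed

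\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
Order the points as $0<t_1<\dots<t_r$. Every square minor of $\mathbf V=(t_i^{\,j})_{i\in[r],\,0\le j<D}$ is a generalized Vandermonde determinant and is positive \cite{GK}. Append $r$ columns, the $u$th being $(-1)^{u-1}$ times the standard basis vector with index $r+1-u$. By Laplace expansion, each maximal minor of the resulting matrix equals a minor of $\mathbf V$ or equals one. The matrix is therefore Chebyshev.

The vector of reports is a combination of at most $k_1+k_2$ of its columns. Any column can be computed with $O(r\log(2D))$ operations by repeated squaring, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ode}]
Every factor of $\bA_{I_0}$ is surjective, so $\bA_{I_0}$ has full row rank $n-d$. We claim that a vector $\bv\in\Null(\bA_{I_0})$ that alternates on $d+1$ indices is zero. For $d=0$ the operator is the identity and the claim is immediate. For $d\ge1$, the vector $\Delta\mathbf W_0\bv$ solves an equation of the same form of order $d-1$, and it alternates on $d$ indices. It vanishes by induction. Thus $\mathbf W_0\bv$ is constant and alternates on two indices, so it is zero.

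Since $p>d$, the claim shows that $\bA_{I_1}\mathbf Q$ has full column rank and that no nonzero vector in its range alternates on $d+1$ indices. The Gantmacher--Krein criterion gives A1. Finally, $m-n=p-d$, and Theorem~\ref{thm:sys}(i) applies.
\end{proof}

\section{Conclusion and future directions}\label{sec:end}

A trusted subsystem that limits the oscillation of its solutions makes the remaining measurements efficiently correctable, however ill-conditioned they are. For every Chebyshev system, $O(k^2)$ redundant measurements suffice to correct $k$ arbitrary errors in otherwise exact data.

The main open question is whether $O(k)$ suffice. Our two factors of $k$ have separate origins: reweighting uses order $k$ intervals, and a typical packet has order $k$ columns to absorb the losses in Lemma~\ref{lem:mono}. Choosing the loads adaptively might avoid one of these factors. It would also be useful to find a version that tolerates noise with an instance-dependent error bound, and an analogue for partial differential equations, whose nodal sets have no linear order.

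\end{document}
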